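\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newcommand{\cosi}{\texttt{COSI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\CI}{\widehat{\mathrm{CI}}}
\newcommand{\Beff}{B_{\mathrm{eff}}}

\title{Robustly Valid Inference on Unknown Networks}
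\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HulC and its generalization \cosi{} turn an approximately median unbiased estimator into a confidence set by recomputing it on independent batches. For dependent data, such batches are cut out of a known ordering or geometry. We show that the geometry need not be known. If the observations have an unobserved dependency graph with spectral radius or treewidth at most $K$, then random subsamples that keep each observation with probability $p$ act, for every estimator, like $1/(e(K+1)p)$ independent batches. This follows from a new entropy inequality, which extends Shearer's lemma from independent variables to dependency graphs and $\beta$-mixing data. It yields finite-sample confidence intervals whose length is of the order of the estimator's error on $n/((K+1)\log(1/\alpha))$ observations. It also yields dimension-free confidence sets in Hilbert spaces and, when $K$ bounds the degrees, in all separable normed spaces. The batch size is optimal, and neither the average degree nor the chromatic number can replace $K$.
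\end{abstract}

\section{Introduction}
Inference from dependent data usually starts from a map of the dependence: a time order, spatial coordinates, a list of clusters, or a network. The map is often missing. Patients have unrecorded contacts, firms share suppliers, and documents in a corpus are near-copies of one another. This paper constructs confidence sets that are valid without the map, for an estimator known only to be approximately median unbiased.

We first fix the setting. The data $X=(X_1,\ldots,X_n)$ take values in standard Borel spaces and have an arbitrary joint law $P$. The marginals may differ. For $A\subseteq[n]=\{1,\ldots,n\}$, write $X_A=(X_i)_{i\in A}$, with law $P_A$. An estimator of $\theta=\theta(P)$ is any measurable rule $\mathcal A(A,X_A)$. Given a graph $G$ on $[n]$, two sets of vertices are \emph{separated} if they are disjoint and no edge joins them. We call $G$ a \emph{dependency graph} if $X_U$ and $X_W$ are independent whenever $U$ and $W$ are separated. The analyst does not see $G$ and supplies a single number $K$ bounding its connectivity.

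\paragraph{Review of Inference under Network Dependence.} Three lines of work are closest to ours.
\begin{itemize}
\item \textbf{Known networks.} Network HAC variance estimators \citep{kms} require the network and an asymptotically linear estimator. The methods of \citet{im} and \citet{crs} require a few nearly independent clusters. \citet{leung23} shows that such clusters must have small conductance, which many networks rule out.
\item \textbf{Unknown networks.} \citet{acz} and \citet{sah} bound the variance of a linear estimator using degrees or a spectral radius. The idea of resampling at random to avoid specifying the dependence appears in \citet{song} and \citet{leung22}, whose tests for means have rates slower than $n^{-1/2}$. A recent preprint \citep{graphon} proves asymptotic independence of subsamples for spatial autoregressions on sparse graphons, after averaging over the random network. These results concern particular estimators or particular models.
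\item \textbf{The HulC and \cosi{}.} These methods \citep{hulc,pk,cosi} treat the estimator as a black box and need neither its rate nor its limit law. \citet{cosi} handle mixing sequences by leaving gaps between consecutive blocks. They leave general spatial and network data open, and doubt that a suitable splitting can be found there.
\end{itemize}
Our answer is to draw the batches at random and not look for a splitting. The batches are then dependent, and the work lies in showing that no estimator can exploit much of this dependence.

\paragraph{Main Contributions and Reading Guide.}
\begin{enumerate}
\item Section~\ref{sec:thin} contains the main result, Theorem~\ref{thm:main}. Under a dependency graph, a random fraction $p$ of the observations carries at most a fraction $e(K+1)p$ of the information about any function of the data. Consequently Hoeffding's inequality for $U$-statistics holds on unknown networks, for kernels of any order.
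\item Section~\ref{sec:real} gives finite-sample intervals for real-valued functionals. The HulC keeps its second-order multiplicative miscoverage bound, and a variant retains the rate of the estimator.
\item Section~\ref{sec:norm} gives confidence sets in normed spaces under coordinatewise median unbiasedness. It can be skipped on a first reading.
\item Section~\ref{sec:lower} shows that the batch size is optimal, and that the graph parameters that govern sums do not govern general estimators.
\end{enumerate}
Proofs are in the supplement. The central argument is Lemma~\ref{lem:set}.

\section{Thinning: Intuition and Description}\label{sec:thin}
For $p\in(0,1)$, a \emph{$p$-sample} is a random subset of $[n]$ that contains each index independently with probability $p$. It is always drawn independently of the data.

\begin{algo}[Thinned batches]\label{alg}
Given $K\ge0$, $p\in(0,1)$ and $B\ge1$:
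\begin{enumerate}
\item Draw independent $p$-samples $S_1,\ldots,S_B$.
\item Compute $\hth_j=\mathcal A(S_j,X_{S_j})$ for $1\le j\le B$.
\item Return one of the sets in \eqref{eq:intervals} or \eqref{eq:ball}.
\end{enumerate}
\end{algo}

Two examples show why the validity of this algorithm is not obvious.

\begin{example}[Hidden duplicates]
Suppose the observations come in unidentified equal pairs. Two batches are unlikely to share a pair if $np^2\to0$, but this restricts their size to $o(\sqrt n)$. For fixed $p$ they share a number of pairs proportional to $n$, and their joint law is typically almost singular with respect to a product law. No total variation argument reaches batches of linear size.
\end{example}

\begin{example}[Hubs]
Suppose $G$ is a disjoint union of many large stars. A $p$-sample typically contains some center and a leaf of every star. Hence two $p$-samples are typically joined by an edge, however they are coupled. We will see that $p$ can still be a constant here.
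\end{example}

For a nonempty connected set $C$ of vertices, let $\partial C$ be the set of vertices outside $C$ with a neighbor in $C$. For weights $x\in(0,\infty)^n$, put $x(C)=\sum_{v\in C}x_v$ and $m(C)=\max_{v\in C}x_v$.

\begin{definition}\label{def}
For a graph $G$ on $[n]$, set
\[
\kappa(G):=\inf_{x}\ \max_{C\text{ connected}}\ \frac1{x(C)}\sum_{v\in\partial C}\min\{x_v,m(C)\},\qquad
\beta_G:=\max_{U,W\text{ separated}}\mathrm{TV}(P_{U\cup W},P_U\otimes P_W).
\]
The mixing coefficient of $P$ is $\beta(K):=\min\{\beta_G:\kappa(G)\le K\}$.
\end{definition}

\begin{proposition}\label{prop:kappa}
The number $\kappa(G)$ is at most the spectral radius of the adjacency matrix, and hence at most the maximum degree. It is also at most the treewidth. The chromatic number of $G$ is at most $\kappa(G)+1$.
\end{proposition}
See Section~\ref{pf:kappa} for a proof. In particular, $\kappa(G)\le1$ for every forest.

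The coefficient $\beta(K)$ does not depend on how the observations are labeled. It vanishes if $P$ has a dependency graph with $\kappa(G)\le K$. It also covers decaying dependence. Suppose that, in some unknown order, the data form a sequence with $\beta$-mixing coefficients $\beta_X(\cdot)$, and join indices at distance at most $k\ge1$. Two separated sets split into at most $(n+1)/2$ alternating runs. The blocking lemma of \citet{eberlein}, applied to each set and to their union, gives $\beta(2k)\le n\beta_X(k+1)$. Under geometric mixing one can therefore take $K$ of order $\log n$.

\subsection{Validity of Thinning}
Throughout, $\beta$ is any number in $[\beta(K),1]$, and
\begin{equation}\label{eq:notation}
\eta:=e(K+1)p,\qquad \Beff:=\frac1{\eta+1/B},\qquad \varepsilon:=4n\beta\log(e^2/\beta)\log(1/p),
\end{equation}
with $\varepsilon=0$ if $\beta=0$. For a bounded random variable $g\ge0$, let $\Ent(g)=\E[g\log g]-\E[g]\log\E[g]$.

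\begin{theorem}[Entropy inequality for networks]\label{thm:main}
For every law $P$, every $K\ge0$, every $p\in(0,1)$, and every measurable $g=g(X)$ with values in $[0,1]$,
\begin{equation}\label{eq:main}
\sum_{A\subseteq[n]}p^{|A|}(1-p)^{n-|A|}\,\Ent\big(\E[g\mid X_A]\big)~\le~\eta\,\{\Ent(g)+\varepsilon\}.
\end{equation}
\end{theorem}
See Section~\ref{pf:main} for a proof.

\begin{corollary}\label{cor:hoeffding}
Let $f_j=f(S_j,X_{S_j},\omega_j)\in[0,1]$, where $\omega_1,\ldots,\omega_B$ are IID auxiliary variables independent of everything else. Put $M=\E[f_1\mid X]$ and $\mu=\E[f_1]$. Then, for all $b>0$, $t\in\R$ and $u\ge0$,
\begin{align}
\E\min\{1,be^{t(M-\mu)}\}&\le be^{\eta t^2/8}+\varepsilon,\label{eq:mgf}\\
\Prob\Big(\frac1B\sum_{j=1}^Bf_j-\mu\ge u\Big)&\le\exp(-2\Beff u^2)+\varepsilon.\label{eq:tail}
\end{align}
The same bound holds for the lower tail.
\end{corollary}
See Section~\ref{pf:cor} for a proof. Inequality~\eqref{eq:tail} is the bound that $\Beff$ independent batches would give. For independent data, it is a version of the $U$-statistic inequality of \citet{hoeffding} on which subsampling rests \citep{pr}.

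For independent data, \eqref{eq:main} holds with $p$ in place of $\eta$ and is a form of Shearer's lemma \citep{cgfs}. If the observations are functions of independent shocks, each entering at most $k$ observations, that lemma gives the constant $kp$; see \citet{finner} and \citet{glss}. A dependency graph need not come from such shocks. The earlier inequalities for dependency graphs that we know concern sums or products of functions of single observations \citep{janson,prw}, or functions with bounded differences on tree-like graphs \citep{zlww}. The bounded differences inequality is in fact false for general graphs of bounded degree (Remark~\ref{rem:mcd}).

\begin{remark}[Dense Gaussian dependence]
Corollary~\ref{cor:hoeffding} and Theorem~\ref{thm:real} below use only \eqref{eq:main}. That inequality also holds, with $\varepsilon=0$ and $\eta=p\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$, when $X_i=h_i(\zeta_i)$ and $\zeta=\Sigma^{1/2}\xi$ for a standard Gaussian vector $\xi$. Indeed, the Gaussian Brascamp--Lieb inequality \citep{cc,bclm} states that $\sum_kc_k\Ent(\E[g\mid\Pi_k\xi])\le\Ent(g)$ for orthogonal projections $\Pi_k$ and weights $c_k\ge0$ with $\sum_kc_k\Pi_k\preceq I$. Observing $\zeta_A$ is the same as observing $\Pi_A\xi$, for a projection $\Pi_A\preceq\Sigma^{1/2}\mathrm{diag}(\mathbf 1_A)\Sigma^{1/2}/\lambda_{\min}(\Sigma)$. The average of these projections over a $p$-sample is at most $\eta I$.
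\end{remark}

\section{Thinning for Real-valued Functionals}\label{sec:real}
Let $\hth_{(1)}\le\cdots\le\hth_{(B)}$ be the ordered batch estimates. Their median bias is
\begin{equation}\label{eq:bias}
\Delta:=\Big(\frac12-\min\{\Prob(\hth_1\le\theta),\Prob(\hth_1\ge\theta)\}\Big)_+ .
\end{equation}
These probabilities average over both the data and the batch, so the estimator may be biased on each fixed batch.

Fix $\alpha\in(0,1/2]$ and $B\ge\log_2(2/\alpha)$. As in \citet{cosi}, let $c^*$ be an independent random integer, supported on two consecutive values, with $\Prob(\mathrm{Binom}(B,1/2)>c^*)=\alpha/2$. With $k=\lceil B/4\rceil$, define the HulC interval and the quartile interval
\begin{equation}\label{eq:intervals}
\CI^{\mathtt{HulC}}:=[\hth_{(B-c^*)},\hth_{(c^*+1)}],\qquad \CI^{\mathtt Q}:=[\hth_{(k)},\hth_{(B+1-k)}].
\end{equation}

\begin{theorem}[Finite-sample validity]\label{thm:real}
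The following hold for every law $P$ and every estimator.
\begin{enumerate}
\item[(a)] We have
\[
\Prob(\theta\notin\CI^{\mathtt{HulC}})\le\alpha\exp\big(2B^2\Delta^2+B^2\eta/2\big)+2\varepsilon .
\]
If $\Prob(\hth_1=\theta)=0$, the left side is at least $\alpha$.
\item[(b)] If $\Delta\le1/8$ and $\Beff\ge32\log(2/\alpha)$, then $\Prob(\theta\notin\CI^{\mathtt Q})\le\alpha+2\varepsilon$. If also $\Prob(|\hth_1-\theta|>r)\le1/8$, then $\CI^{\mathtt Q}\subseteq[\theta-r,\theta+r]$ with probability at least $1-\alpha/2-\varepsilon$.
\end{enumerate}
\end{theorem}
See Section~\ref{pf:real} for a proof. The coverage bounds involve $P$ only through $\Delta$ and $\beta(K)$, so they are uniform over networks and distributions.

For a dependency graph, part (a) is the bound of \citet{cosi} for independent data, multiplied by $\exp(B^2\eta/2)$. Let $p\to0$ arbitrarily slowly with $B$ fixed. Then the HulC is asymptotically exact on every sequence of networks with bounded $\kappa$, provided that $\Delta\to0$ and there is no atom at $\theta$. This use needs no numerical value of $K$.

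Part (b) allows $p\asymp1/((K+1)\log(2/\alpha))$ and $B\asymp\log(2/\alpha)$. For fixed $K$ and $\alpha$, each batch is a constant fraction of the sample. The interval then shrinks at the rate of the batch estimator, whatever that rate is.

\paragraph{Application 1: Regression with Symmetric Errors.}
Let $X_i=z_i^\top\gamma+\xi_i$, with fixed covariates and an error vector satisfying $\xi\overset{d}{=}-\xi$. Suppose the estimator is regression equivariant and odd in the responses whenever the batch design has full rank. Least squares, least absolute deviations and least median of squares qualify, given a symmetric rule for ties. On every such batch the estimation error is symmetric about zero. Hence, for each contrast $u^\top\gamma$, the median bias is at most half the probability that the batch design is singular. No moments or limit theory are needed.

\paragraph{Application 2: Means, Quantiles and Monotone Estimating Equations.}
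Let $\psi_i(X_i,t)$ be non-increasing in $t$. Suppose that $\sum_{i\in A}\psi_i(X_i,t)$ is nonnegative for $t<\mathcal A(A,X_A)$ and nonpositive for $t>\mathcal A(A,X_A)$. Put $Y_i=\psi_i(X_i,\theta)$.

\begin{proposition}\label{prop:bias}
Suppose that $\beta(K)=0$, $\sum_i\E Y_i=0$, $\sum_i\E Y_i^2=n\sigma^2>0$ and $\sum_i\E|Y_i|^3\le nL\sigma^3$. Then, for a universal constant $C$,
\[
\Delta\le C\big\{\sqrt{(K+1)p}+L/\sqrt{np}\big\}.
\]
\end{proposition}
See Section~\ref{pf:bias} for a proof. The individual scores need not be centered, which matters for experiments with heterogeneous effects and unknown interference.

For the mean, take $p$ to be a small multiple of $1/((K+1)\log(2/\alpha))$. Once $np/L^2$ exceeds a universal constant, $\CI^{\mathtt Q}$ has coverage at least $1-\alpha$. Since $\E(\sum_{i\in S_1}Y_i)^2\le2np\sigma^2$, its length is $O(\sigma\sqrt{(K+1)\log(2/\alpha)/n})$ with probability at least $1-\alpha/2$. This order is unimprovable, as one sees by repeating each of $n/(K+1)$ independent Gaussians $K+1$ times.

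\section{Thinning for Normed Spaces}\label{sec:norm}
Let $\mathcal T$ be countable, and let the estimator and $\theta$ be bounded functions on $\mathcal T$, with $\|w\|=\sup_t|w(t)|$. Every separable normed space has this form, with $\mathcal T$ a norming set of linear functionals. Now $\Delta$ denotes the supremum of \eqref{eq:bias} over the coordinates.

The hunt-and-test method of \citet{cosi} selects a coordinate using an independent pilot batch. On an unknown network no batch can be certified as independent of the others. We use instead the disagreement between two batches from the same data. Let $\hth_j'$ be computed on further independent $p$-samples $S_j'$, and let $\widehat R$ be the $\lceil B/200\rceil$-th largest of the distances $\|\hth_j-\hth_j'\|$. Define
\begin{equation}\label{eq:ball}
\CI^{\mathtt N}:=\Big\{\vartheta:\ \sum_{j=1}^B\mathbf 1\{\|\hth_j-\vartheta\|\le4\widehat R\}>B/2\Big\}.
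\end{equation}

\begin{theorem}\label{thm:norm}
Suppose that $\Delta\le1/8$ and that one of the following holds:
\begin{enumerate}
\item[(i)] $\beta_G\le\beta$ for some graph $G$ of maximum degree at most $K$;
\item[(ii)] the space is a Hilbert space and $\beta=\beta(K)=0$.
\end{enumerate}
Then, for a universal constant $c>0$,
\[
\Prob(\theta\notin\CI^{\mathtt N})\le2\exp(-c\Beff)+2\varepsilon .
\]
If $\Prob(\|\hth_1-\theta\|>r)\le1/800$, then $\CI^{\mathtt N}$ has diameter at most $16r$ with probability at least $1-\exp(-c\Beff)-\varepsilon$.
\end{theorem}
See Section~\ref{pf:norm} for a proof. Nothing depends on $\mathcal T$, and the bounds on $\Delta$ in both applications above can be used coordinate by coordinate. The proof gives $c=400^{-2}$, so the theorem should be read as a statement about rates.

Case (i) rests on the measure that \citet{shearer} introduced for the Lov\'asz local lemma. It shows that every graph of bounded degree admits separated random batches that are, marginally, exact $p$-samples. Their joint law depends on the graph, but it is needed only in the analysis.

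\section{Necessity of the Conditions}\label{sec:lower}
A \emph{bramble} is a family of nonempty connected vertex sets, no two of which are separated \citep{st}. Brambles are the obstruction to larger batches.

\begin{theorem}\label{thm:lower}
Let $\alpha\le1/4$ and $N=\lfloor\log_2(1/(2\alpha))\rfloor$. Let $H$ be a graph with a bramble, and let $\pi$ be the probability that a $p$-sample of its vertices contains a member of the bramble. Let $G$ consist of $N$ disjoint copies of $H$ and any number of isolated vertices. Then there are laws $P_\theta$, $\theta\in\R$, with dependency graph $G$, and an estimator of $\theta$, such that:
\begin{enumerate}
\item[(a)] $\Delta\le(1-\pi)^N/2$ under every $P_\theta$, and $\hth_1=0$ almost surely under $P_0$;
\item[(b)] every confidence set with coverage at least $1-\alpha$ under each $P_\theta$ contains each real number with $P_0$-probability at least $1/2$.
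\end{enumerate}
\end{theorem}
See Section~\ref{pf:lower} for a proof. If $(1-\pi)^N\le1/4$, no procedure can therefore deliver the conclusions of Theorem~\ref{thm:real}(b), even with access to $G$ and all the data.

\begin{example}[The batch size is optimal]
Let $H$ be a clique on $K+1$ vertices, with the bramble of singletons. Then $\kappa(G)\le K$ and $(1-\pi)^N\le e^{-p(K+1)N}$. The conclusions of Theorem~\ref{thm:real}(b) are thus unattainable once $p\ge\log(4)/((K+1)N)$. This matches the permitted value of $p$ up to a universal constant, in both $K$ and $\alpha$.
\end{example}

\begin{example}[Sparsity and colorability do not suffice]
Form $H$ from a clique on $k$ hubs by inserting a middle vertex into every edge. This graph is bipartite, and all its subgraphs have average degree below four. The variance of a sum is at most twice its value under independence. The spectral radius is $\sqrt{2(k-1)}$, so for fixed $\alpha$ Theorem~\ref{thm:real} permits $p\asymp k^{-1/2}$.

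This is necessary up to a factor of order $\sqrt{\log k}$. Consider the connected sets that contain some hub and that contain or neighbor every hub. They form a bramble. Take $p=3\sqrt{(\log k)/k}$. With probability tending to one, the number $h$ of sampled hubs satisfies $ph\ge6\log k$. The sampled middle vertices link these hubs as an Erd\H{o}s--R\'enyi graph with parameters $h$ and $p$, which is connected with probability tending to one. Each other hub fails to neighbor the resulting component with probability at most $(1-p)^h\le k^{-6}$. Hence $\pi\to1$.
\end{example}

\begin{remark}[Failure of bounded differences]\label{rem:mcd}
Take a bounded-degree expander in which deleting any $\delta n$ vertices leaves a component with more than $n/2$ vertices. Connected sets of that size form a bramble. Encode one fair bit on it as in Section~\ref{pf:lower}. Configurations that encode different bits cannot agree on a member, so they differ in more than $\delta n$ coordinates. The Hamming distance to the configurations encoding zero is then $1$-Lipschitz and has variance at least $\delta^2n^2/4$.
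\end{remark}

\section{Conclusions}
Batch-based inference does not require a good splitting, or any knowledge of where the dependence lies. Random batches suffice for every approximately median unbiased estimator, at a cost in sample size bounded by the spectral radius or the treewidth of the hidden network. Some bound on the dependence is unavoidable by Theorem~\ref{thm:lower}. Reporting the interval for several values of $K$ gives a sensitivity analysis for the assumption of independence.

The results have three limitations. The median bias must be controlled for the thinned dependent sample, and unbiasedness under IID sampling alone is not enough. The constants are not sharp. For general norms we need a bound on the degrees, and we do not know whether $\kappa(G)$ suffices there.

\begin{thebibliography}{99}
\small
\bibitem[Aronow et~al.(2018)]{acz} Aronow, P.~M., Crawford, F.~W., and Zubizarreta, J.~R. (2018). Confidence intervals for linear unbiased estimators under constrained dependence. \emph{Electron. J. Stat.}, 12.
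\bibitem[arXiv:2612.49079(2027)]{graphon} arXiv:2612.49079 (2027). Sharp rates for the asymptotic independence of subsamples under network dependence. Preprint.
\bibitem[Barthe et~al.(2011)]{bclm} Barthe, F., Cordero-Erausquin, D., Ledoux, M., and Maurey, B. (2011). Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.}, 2011(10).
\bibitem[Benaloh and Leichter(1990)]{bl} Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. In \emph{CRYPTO '88}.
\bibitem[Canay et~al.(2017)]{crs} Canay, I.~A., Romano, J.~P., and Shaikh, A.~M. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica}, 85.
\bibitem[Carlen and Cordero-Erausquin(2009)]{cc} Carlen, E.~A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19.
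\bibitem[Chung et~al.(1986)]{cgfs} Chung, F.~R.~K., Graham, R.~L., Frankl, P., and Shearer, J.~B. (1986). Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory A}, 43.
\bibitem[Eberlein(1984)]{eberlein} Eberlein, E. (1984). Weak convergence of partial sums of absolutely regular sequences. \emph{Statist. Probab. Lett.}, 2.
\bibitem[Finner(1992)]{finner} Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20.
\bibitem[Gavinsky et~al.(2015)]{glss} Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms}, 47.
\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58.
\bibitem[Ibragimov and M\"uller(2010)]{im} Ibragimov, R. and M\"uller, U.~K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.}, 28.
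\bibitem[Janson(2004)]{janson} Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms}, 24.
\bibitem[Kojevnikov et~al.(2021)]{kms} Kojevnikov, D., Marmer, V., and Song, K. (2021). Limit theorems for network dependent random variables. \emph{J. Econometrics}, 222.
\bibitem[Kuchibhotla et~al.(2024)]{hulc} Kuchibhotla, A.~K., Balakrishnan, S., and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. B}, 86.
\bibitem[Kuchibhotla et~al.(2026)]{cosi} Kuchibhotla, A.~K., Balakrishnan, S., and Wasserman, L. (2026). \cosi{}: A framework for robustly valid inference. arXiv:2611.22096.
\bibitem[Leung(2022)]{leung22} Leung, M.~P. (2022). Dependence-robust inference using resampled statistics. \emph{J. Appl. Econometrics}, 37.
\bibitem[Leung(2023)]{leung23} Leung, M.~P. (2023). Network cluster-robust inference. \emph{Econometrica}, 91.
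\bibitem[Paul and Kuchibhotla(2024)]{pk} Paul, M. and Kuchibhotla, A.~K. (2024). Inference for median and a generalization of HulC. arXiv:2403.06357.
\bibitem[Pelekis et~al.(2017)]{prw} Pelekis, C., Ramon, J., and Wang, Y. (2017). H\"older-type inequalities and their applications to concentration and correlation bounds. \emph{Indag. Math.}, 28.
\bibitem[Politis and Romano(1994)]{pr} Politis, D.~N. and Romano, J.~P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.}, 22.
\bibitem[S\"avje et~al.(2021)]{sah} S\"avje, F., Aronow, P.~M., and Hudgens, M.~G. (2021). Average treatment effects in the presence of unknown interference. \emph{Ann. Statist.}, 49.
\bibitem[Scott and Sokal(2005)]{ss} Scott, A.~D. and Sokal, A.~D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.}, 118.
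\bibitem[Seymour and Thomas(1993)]{st} Seymour, P.~D. and Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. \emph{J. Combin. Theory B}, 58.
\bibitem[Shearer(1985)]{shearer} Shearer, J.~B. (1985). On a problem of Spencer. \emph{Combinatorica}, 5.
\bibitem[Song(2016)]{song} Song, K. (2016). Ordering-free inference from locally dependent data. arXiv:1604.00447.
\bibitem[Zhang et~al.(2019)]{zlww} Zhang, R., Liu, X., Wang, Y., and Wang, L. (2019). McDiarmid-type inequalities for graph-dependent variables and stability bounds. In \emph{NeurIPS 32}.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``Robustly Valid Inference on Unknown Networks''
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{pf:main}
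We first prove an inequality for set functions, and then check that entropy satisfies its hypothesis.

\begin{lemma}\label{lem:set}
Let $\kappa(G)\le K$ and $\tau\ge0$. Let $F$ be a non-decreasing function on the subsets of $[n]$ with $F(\emptyset)=0$. Suppose that
\begin{equation}\label{eq:super}
F(U'\cup C)-F(U')\le F(U\cup C)-F(U)+\tau
\end{equation}
whenever $C$ and $U$ are separated and $U'\subseteq U$. Then a $p$-sample $S$ satisfies
\[
\E F(S)\le e(K+1)p\,\{F([n])+n\tau\log(1/p)\}.
\]
\end{lemma}

\begin{proof}
The bound is continuous in $K$, so we may assume $\kappa(G)<K$. Choose weights $x$ such that
\begin{equation}\label{eq:weights}
\sum_{v\in\partial C}\min\{x_v,m(C)\}\le Kx(C)\quad\text{for every connected }C.
\end{equation}
Put $p_*=1/(K+1)$. For $p>p_*$ the claim follows from monotonicity, so let $p\le p_*$. Write $\phi(p)=\E F(S)$. Differentiating this polynomial gives the Margulis--Russo formula
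\begin{equation}\label{eq:russo}
p\phi'(p)=\E\sum_{v\in S}\{F(S)-F(S\setminus v)\}.
\end{equation}

\emph{Step 1: decomposition over components.} Let $\mathcal C(A)$ be the set of connected components of the subgraph induced by $A$. For $C\in\mathcal C(A)$, define
\[
\Lambda(A,C):=F(A)-F(A\setminus C)+\tau\ge0 .
\]
Remove distinct components $C_1,\ldots,C_\ell$ from $A$ one at a time. At step $i$, apply \eqref{eq:super} with $C=C_i$ and $U=A\setminus C_i$. This gives
\begin{equation}\label{eq:remove}
F(A)-F\Big(A\setminus\bigcup_{i\le\ell}C_i\Big)\le\sum_{i\le\ell}\Lambda(A,C_i).
\end{equation}
Let $C_v$ be the component of $S$ containing $v$, and set
\[
\Phi:=\E\sum_{C\in\mathcal C(S)}\frac{x(C)}{m(C)}\Lambda(S,C)=\E\sum_{v\in S}\frac{x_v}{m(C_v)}\Lambda(S,C_v).
\]
Since $x(C)\ge m(C)$, applying \eqref{eq:remove} to all components of $S$ shows that $\Phi\ge\phi(p)$.

\emph{Step 2: deleting one vertex.} For $v\in S$, the set $C_v\setminus v$ is the union of those components $C$ of $S\setminus v$ for which $v\in\partial C$. By \eqref{eq:remove} with $A=S\setminus v$,
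\[
\Lambda(S,C_v)\le F(S)-F(S\setminus v)+\tau+\sum_{C\in\mathcal C(S\setminus v):\,v\in\partial C}\Lambda(S\setminus v,C).
\]
We have $x_v/m(C_v)\le1$. For each $C$ in the last sum we also have
\[
\frac{x_v}{m(C_v)}\le\frac{x_v}{\max\{x_v,m(C)\}}=\frac{\min\{x_v,m(C)\}}{m(C)} .
\]
Multiply the bound on $\Lambda(S,C_v)$ by $x_v/m(C_v)$, sum over $v\in S$, and take expectations. By \eqref{eq:russo}, the terms outside the last sum contribute at most $p\phi'(p)+np\tau$.

In the last sum, change variables to $A=S\setminus v$. For $v\notin A$ we have $\Prob(S=A\cup v)=\frac p{1-p}\Prob(S=A)$, and $\partial C$ is disjoint from $A$ whenever $C\in\mathcal C(A)$. The contribution is therefore at most
\[
\frac p{1-p}\sum_A\Prob(S=A)\sum_{C\in\mathcal C(A)}\Lambda(A,C)\sum_{v\in\partial C}\frac{\min\{x_v,m(C)\}}{m(C)}\le\frac{Kp}{1-p}\,\Phi,
\]
by \eqref{eq:weights}. Thus
\[
\Big(1-\frac{Kp}{1-p}\Big)\Phi\le p\phi'(p)+np\tau .
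\]

\emph{Step 3: integration.} The factor on the left is nonnegative for $p\le p_*$, so $\Phi$ can be replaced by $\phi(p)$. With $h(p)=p(1-p)^K$, the resulting inequality reads $(\phi/h)'\ge-n\tau/h$ on $(0,p_*]$. On that interval $s/e\le h(s)\le s$, because $(1-p_*)^K\ge1/e$. Integrating from $p$ to $p_*$ gives
\[
\phi(p)\le\frac{h(p)}{h(p_*)}\phi(p_*)+n\tau\int_p^{p_*}\frac{h(p)}{h(s)}\,ds\le e(K+1)pF([n])+ep\,n\tau\log(1/p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $G$ with $\kappa(G)\le K$ and $\beta_G\le\beta$. Let $F(A)=\Ent(\E[g\mid X_A])$. Then $F(\emptyset)=0$, and $F$ is non-decreasing by Jensen's inequality. By Lemma~\ref{lem:set}, it suffices to verify \eqref{eq:super} with $\tau=4\beta\log(e^2/\beta)$.

Fix separated sets $C,U$ and $U'\subseteq U$. Let $g_0$ be a version of $\E[g\mid X_{U\cup C}]$ that takes values in $[0,1]$ everywhere. Put $\varphi(y)=y\log y$. For a law $R$ of the coordinates in $U\cup C$ and for $A\subseteq U\cup C$, define
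\[
H_R(A):=\E_R\,\varphi(\E_R[g_0\mid X_A]).
\]
Then $F(A)$ and $H_P(A)$ differ by a constant that does not depend on $A$.

Take $R=P_U\otimes P_C$, and let $\Ent_C$ denote entropy in the variable $x_C$ under $P_C$. By the product structure,
\begin{align*}
H_R(U\cup C)-H_R(U)&=\E\,\Ent_C\big(g_0(X_U,\cdot)\big),\\
H_R(U'\cup C)-H_R(U')&=\E\,\Ent_C\big(\E[g_0(X_U,\cdot)\mid X_{U'}]\big).
\end{align*}
Entropy is a convex functional, so the second line is at most the first. This proves \eqref{eq:super} when $\beta=0$.

For $\beta>0$, it remains to show that $|H_P(A)-H_R(A)|\le\beta\log(e^2/\beta)$ for each of the four sets $A$ involved. For $y\in[0,1]$,
\[
\varphi(y)=\sup_{0<z\le1}(y\log z+y-z).
\]
Restricting to $z\in[\beta,1]$ lowers the supremum by at most $\beta$, as one sees by taking $z=\max\{y,\beta\}$. Hence, under either law, $H(A)$ lies between $J$ and $J+\beta$, where
\[
J=\sup_z\E[g_0\log z(X_A)+g_0-z(X_A)]
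\]
and $z$ ranges over measurable functions with values in $[\beta,1]$. The integrand lies in $[-\log(e/\beta),0]$. The two laws are within $\beta$ in total variation, so their values of $J$ differ by at most $\beta\log(e/\beta)$. This gives the required bound.
\end{proof}

\section{Proof of Proposition~\ref{prop:kappa}}\label{pf:kappa}
Let $\lambda$ be the spectral radius, and let $x$ be a Perron vector on each component of $G$. Then
\[
\sum_{v\in\partial C}x_v\le\sum_{u\in C}\sum_{v\sim u}x_v\le\lambda x(C),
\]
so $\kappa(G)\le\lambda$.

If $G$ has treewidth $k$, it is a spanning subgraph of a graph $G'$ whose vertices can be ordered so that the earlier neighbors of each vertex form a clique of size at most $k$. Let $C$ be connected in $G$, with earliest vertex $u$, and let $v\in\partial C$ precede $u$. Take a shortest path in $G'$ from $v$ to $u$ with interior in $C$. If the interior were nonempty, the latest vertex on the path would be interior. Its two neighbors on the path would then be adjacent, contradicting minimality. So $v$ is an earlier neighbor of $u$ in $G'$, and there are at most $k$ such vertices. Give the $j$-th vertex weight $\rho^j$, with $\rho\in(0,1)$. The ratio in Definition~\ref{def} is then at most $k+n\rho$. Let $\rho\downarrow0$.

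Finally, choose weights for which the maximum ratio is less than $\lfloor\kappa(G)\rfloor+1$. Taking $C=\{u\}$ shows that $u$ has at most $\lfloor\kappa(G)\rfloor$ neighbors of weight at least $x_u$. Greedy coloring in order of decreasing weight uses at most $\kappa(G)+1$ colors. \qed

\section{Proof of Corollary~\ref{cor:hoeffding}}\label{pf:cor}
Put $g=\min\{1,be^{t(M-\mu)}\}$ and $a=\E g>0$. Let $Q$ have density $g/a$ with respect to $P$. Then $\Ent(\E[g\mid X_A])=a\KL(Q_A\|P_A)$ for every $A$.

Let $s=\E_QM-\mu$. This is the average, over a $p$-sample $S$, of the difference between the $Q$- and $P$-expectations of a $[0,1]$-valued function of $X_S$. Jensen's inequality, Pinsker's inequality and Theorem~\ref{thm:main} give
\[
2s^2\le\E_S\KL(Q_S\|P_S)\le\eta\{\KL(Q\|P)+\varepsilon/a\}.
\]
Also $\KL(Q\|P)=\E_Q\log g-\log a\le\log b+ts-\log a$. Therefore
\[
\log a-\varepsilon/a\le\log b+ts-2s^2/\eta\le\log b+\eta t^2/8 .
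\]
Since $ae^{-\varepsilon/a}\ge a-\varepsilon$, this proves \eqref{eq:mgf}.

Given $X$, the $f_j$ are IID with mean $M$. By Hoeffding's lemma, for $t\ge0$, the conditional probability of the event in \eqref{eq:tail} is at most $\min\{1,e^{-tu+t^2/(8B)}e^{t(M-\mu)}\}$. Apply \eqref{eq:mgf} and take $t=4u\Beff$. For the lower tail, replace $f$ by $1-f$. \qed

\section{Proof of Theorem~\ref{thm:real}}\label{pf:real}
\emph{Part (a).} We have $\Prob(\hth_1>\theta)\le1/2+\Delta$ and $\Prob(\hth_1\ge\theta)\ge1/2-\Delta$. Breaking ties with suitably biased independent coins gives variables $f_j\in\{0,1\}$ with
\[
\mathbf 1\{\hth_j>\theta\}\le f_j\le\mathbf 1\{\hth_j\ge\theta\},\qquad|\mu-1/2|\le\Delta .
\]
Let $T=\sum_jf_j$. Miscoverage implies $T>c^*$ or $B-T>c^*$. Given $X$, the count $T$ is $\mathrm{Binom}(B,M)$. Write $\delta=M-1/2$ and pair the two tails, as in \citet{cosi}. Using $1+y\le e^y$,
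\[
\Prob(T=\ell\mid X)+\Prob(T=B-\ell\mid X)\le2\binom B\ell2^{-B}\cosh(2\delta(2\ell-B)).
\]
Sum over $\ell>c^*$ and average over $c^*$. The conditional miscoverage is at most
\[
\min\{1,\alpha\cosh(2B\delta)\}\le\min\{1,\tfrac\alpha2e^{2B\delta}\}+\min\{1,\tfrac\alpha2e^{-2B\delta}\}.
\]
By \eqref{eq:mgf} with $t=\pm2B$, its expectation is at most $\alpha\cosh(2B\Delta)e^{B^2\eta/2}+2\varepsilon$. The upper bound follows from $\cosh y\le e^{y^2/2}$.

For the lower bound, note that $\Prob(\mathrm{Binom}(B,1/2)>\lfloor B/2\rfloor)\ge1/4\ge\alpha/2$. Hence $c^*\ge(B-1)/2$ and the two tails are disjoint. Without an atom at $\theta$, the miscoverage given $X$ and $c^*$ equals the sum of their probabilities. The derivative of this sum in $M$ is
\[
B\binom{B-1}{c^*}\big\{M^{c^*}(1-M)^{B-1-c^*}-M^{B-1-c^*}(1-M)^{c^*}\big\}.
\]
It is nonpositive for $M<1/2$ and nonnegative for $M>1/2$. So the sum is smallest at $M=1/2$, where its average over $c^*$ is $\alpha$.

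\emph{Part (b).} If $\hth_{(k)}>\theta$, then at least $B+1-k\ge3B/4$ estimates exceed $\theta$. Each does so with probability at most $5/8$. By \eqref{eq:tail} with $u=1/8$, this event has probability at most $\alpha/2+\varepsilon$. The other side is symmetric.

If $\CI^{\mathtt Q}\not\subseteq[\theta-r,\theta+r]$, then at least $k\ge B/4$ estimates have error larger than $r$. Apply \eqref{eq:tail} with $u=1/8$ again. \qed

\section{Proof of Proposition~\ref{prop:bias}}\label{pf:bias}
We may assume $(K+1)p\le1/2$, since otherwise the bound is trivial. Below, $C$ denotes universal constants. Let $Z=\sum_{i\in S_1}Y_i$. Then $Z>0$ implies $\hth_1\ge\theta$, and $Z<0$ implies $\hth_1\le\theta$.

By Proposition~\ref{prop:kappa}, the indices split into at most $K+1$ classes, within each of which the observations are independent. Hence $\E(\sum_iY_i)^2\le(K+1)n\sigma^2$. For independent centered variables, the von Bahr--Esseen inequality states that $\E|\sum_i\xi_i|^{3/2}\le2\sum_i\E|\xi_i|^{3/2}$. Applying it within each class gives
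\[
\E\Big|\sum_iY_i^2-n\sigma^2\Big|^{3/2}\le C\sqrt{K+1}\,nL\sigma^3 .
\]
So the event $\mathcal E=\{\sum_iY_i^2\ge n\sigma^2/2\}$ fails with probability at most $CL\sqrt{(K+1)/n}\le CL/\sqrt{np}$.

Given $X$, the variable $Z$ is a sum of independent terms. It has mean $p\sum_iY_i$ and variance $p(1-p)\sum_iY_i^2$, and the third absolute central moments sum to at most $p\sum_i|Y_i|^3$. On $\mathcal E$, the Berry--Esseen theorem shows that $\Prob(Z>0\mid X)$ and $\Prob(Z<0\mid X)$ are both at least
\[
\frac12-C\frac{\sqrt p\,|\sum_iY_i|}{\sqrt n\,\sigma}-C\frac{\sum_i|Y_i|^3}{\sqrt p\,n^{3/2}\sigma^3}.
\]
Taking expectations proves the claim. \qed

\section{Proof of Theorem~\ref{thm:norm}}\label{pf:norm}
\begin{lemma}\label{lem:couple}
Let $G$ have maximum degree $D$, and let $p\le1/(e(2D+3))$. There are $p$-samples $S,S',T$ such that $S$ and $S'$ are independent and $T$ is almost surely separated from $S\cup S'$.
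\end{lemma}
\begin{proof}
We construct the measure of \citet{shearer} on an auxiliary graph; see also \citet{ss}. Let $\Omega=[n]\times\{1,2,3\}$. Join $(v,3)$ to $(u,1)$ and $(u,2)$ whenever $u=v$ or $u\sim v$. The degrees are at most $d=2D+2$. With $y=1/(d+1)$, we have $p\le y(1-y)^d$.

Call a set \emph{stable} if it spans no edge, and write $N[\cdot]$ for closed neighborhoods. For $W\subseteq\Omega$, let $Z(W)=\sum(-p)^{|I|}$, summed over stable $I\subseteq W$. We claim that $Z(W)\ge(1-y)Z(W\setminus w)>0$ for $w\in W$. By induction on $|W|$, we have $Z(W\setminus w)\ge(1-y)^dZ(W\setminus N[w])>0$. The claim then follows from
\[
Z(W)=Z(W\setminus w)-pZ(W\setminus N[w]).
\]

For stable $I$, define
\[
\nu(I):=p^{|I|}Z(\Omega\setminus N[I])=\sum_{J\supseteq I,\ J\text{ stable}}(-1)^{|J\setminus I|}p^{|J|}>0 .
\]
M\"obius inversion gives $\sum_{I\supseteq A}\nu(I)=p^{|A|}$ for every stable $A$. Taking $A=\emptyset$ shows that $\nu$ is a probability measure. Draw $I\sim\nu$, and let $S,S',T$ be its three layers. The first two layers of $\Omega$ together form a stable set, so the indicators of $I$ there are IID Bernoulli$(p)$. The same is true of the third layer. Stability of $I$ gives the separation.
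\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Set $c=400^{-2}$. The union $S_j\cup S_j'$ is a $(2p-p^2)$-sample, and the pair $(S_j,S_j')$ can be generated from it using auxiliary randomness. So \eqref{eq:tail} applies to functions of the pairs $(\hth_j,\hth_j')$, with the bound
\begin{equation}\label{eq:pairs}
\exp(-\Beff u^2)+\varepsilon .
\end{equation}

\emph{Diameter.} Any two points of $\CI^{\mathtt N}$ lie within $4\widehat R$ of a common $\hth_j$, so the diameter is at most $8\widehat R$. Also $\Prob(\|\hth_1-\hth_1'\|>2r)\le1/400$. By \eqref{eq:pairs} with $u=1/400$, we get $\Prob(\widehat R>2r)\le e^{-c\Beff}+\varepsilon$.

\emph{Coverage.} We may assume $\eta\le1/6$, since otherwise $2e^{-c\Beff}>1$. Given this, we may assume $\beta\le1/100$, since otherwise $2\varepsilon>1$. Let $V=\hth_1-\theta$, and choose $q$ with $\Prob(\|V\|\le q)\ge2/3$ and $\Prob(\|V\|\ge q)\ge1/3$. We will prove that
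\begin{equation}\label{eq:spread}
\gamma:=\Prob(\|\hth_1-\hth_1'\|\ge q/4)\ge1/100 .
\end{equation}
Granting this, \eqref{eq:pairs} with $u=1/200$ gives $\Prob(\widehat R<q/4)\le e^{-c\Beff}+\varepsilon$. By \eqref{eq:tail} with $u=1/6$, the same bound holds for the probability that at most half of the $\hth_j$ lie within $q$ of $\theta$. Outside these two events, $\theta\in\CI^{\mathtt N}$.

Inequality \eqref{eq:spread} is trivial if $q=0$, so let $q>0$. We use an observation of \citet{cosi}: for every fixed $w$,
\[
\Prob(\|V-w\|\ge\|w\|)\ge1/2-\Delta .
\]
To see this, take $0<s<\|w\|$ and a coordinate $t$ with $|w(t)|>s$. The event $V(t)w(t)\le0$ has probability at least $1/2-\Delta$ and implies $\|V-w\|>s$. Now let $s\uparrow\|w\|$. Consequently, for an independent copy $\widetilde V$ of $V$,
\begin{equation}\label{eq:indep}
\Prob(\|V-\widetilde V\|\ge q)\ge\tfrac13\cdot\tfrac38=\tfrac18 .
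\end{equation}

\emph{Proof of \eqref{eq:spread} in case (i).} Since $\eta\le1/6$, Lemma~\ref{lem:couple} supplies $S,S',T$. Let $X,X',X''$ be independent copies of the data, independent of these sets. Abbreviate $\mathcal A_A(X)=\mathcal A(A,X_A)$. Because $S$ and $T$ are separated,
\[
\Prob(\|\mathcal A_S(X)-\mathcal A_T(X'')\|\ge q/2)\le\Prob(\|\mathcal A_S(X)-\mathcal A_T(X)\|\ge q/2)+\beta\le2\gamma+\beta .
\]
For the last step, compare both estimates with $\mathcal A_{S''}(X)$, where $S''$ is a fresh independent $p$-sample. The same bound holds with $\mathcal A_{S'}(X')$ in place of $\mathcal A_S(X)$. Now $\mathcal A_S(X)$ and $\mathcal A_{S'}(X')$ are independent copies of $\hth_1$. So \eqref{eq:indep} and the triangle inequality give $1/8\le4\gamma+2\beta$, which implies \eqref{eq:spread}.

\emph{Proof of \eqref{eq:spread} in case (ii).} For a bounded centered variable $\xi=\xi(X)$, apply Theorem~\ref{thm:main} to $g=(1+t\xi)/2$ and let $t\to0$. This gives $\Var(\E[\xi\mid S_1,X_{S_1}])\le\eta\Var(\xi)$. For a bounded real $f=f(S_1,X_{S_1})$ with $M=\E[f\mid X]$, it follows that
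\[
\Var(M)=\operatorname{Cov}\big(f,\E[M\mid S_1,X_{S_1}]\big)\le\sqrt{\eta\Var(f)\Var(M)} .
\]
So $\Var(M)\le\eta\Var(f)$. Summing over an orthonormal basis extends this to bounded Hilbert-valued $f$.

Let $f$ and $f'$ be the projections of $\hth_1-\theta$ and $\hth_1'-\theta$ onto the ball of radius $q$ about zero. Projection preserves the sign of every coordinate, and $\Prob(\|f\|\ge q)\ge1/3$. Hence \eqref{eq:indep} also holds for $f$, which gives $2\Var(f)\ge q^2/8$. Since $f$ and $f'$ are conditionally IID given $X$,
\[
\E\|f-f'\|^2=2\Var(f)-2\Var(M)\ge\frac56\cdot\frac{q^2}8 .
\]
Projection is $1$-Lipschitz, so the left side is at most $q^2/16+4q^2\gamma$. Thus $\gamma\ge1/96$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
We encode a real random variable $Z$ on $H$ by additive secret sharing \citep{bl}. Fix a Borel injection $\iota:\R\to\R/\mathbb Z$. For each member $A$ of the bramble, draw $(Y_{A,v})_{v\in A}$ uniformly from $(\R/\mathbb Z)^A$ subject to $\sum_{v\in A}Y_{A,v}=\iota(Z)$. Make these draws conditionally independent given $Z$, and set $X_v=(Y_{A,v})_{A\ni v}$. Any set of vertices that contains a member determines $Z$.

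We check that $H$ is a dependency graph. Let $U$ and $W$ be separated. They cannot both contain a member, so suppose that $W$ contains none. A member contained in $U\cup W$ is connected, and so lies in $U$. Hence every member $A$ that meets $W$ has a vertex outside $U\cup W$. For such $A$, the variables $Y_{A,v}$ with $v\in A\cap(U\cup W)$ are IID uniform given $Z$ and the draws for all other members. Therefore $X_W$ is independent of $(Z,X_U)$.

Under $P_\theta$, let $Z_1,\ldots,Z_N$ be IID uniform on $\{0,2\theta\}$, and encode them independently on the $N$ copies of $H$. Put constants on the isolated vertices. Then $G$ is a dependency graph.

The estimator returns $Z_\ell$ for the first copy $\ell$ in which the batch contains a member, and returns zero if there is none. Such a copy exists with probability $1-(1-\pi)^N$, and in that case the estimate is symmetric about $\theta$. Under $P_0$ the estimate is always zero. This proves (a).

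Under $P_\theta$, all $Z_\ell$ vanish with probability at least $2^{-N}$, and given this event the data have law $P_0$. So $P_\theta\ge2^{-N}P_0$ as measures. For a confidence set $\CI$ with coverage at least $1-\alpha$, possibly randomized,
\[
P_0(\theta\notin\CI)\le2^NP_\theta(\theta\notin\CI)\le2^N\alpha\le1/2 .
\]
This proves (b). \qed

\end{document}
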